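# Epi-Distance Convergence of Convex Sums under the Eberhard–Wenczel Conditions: a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Eberhard and Wenczel on sums of proper closed convex functions on a Banach space. If $f_v\to f_w$ and $g_v\to g_w$ in the epi-distance sense as $v\to w$, then $f_v+g_v\to f_w+g_w$ in the same sense, provided that: (1) $\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ is a closed subspace; (2) it has a closed complement $Y$; and (3) $\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$ meets $Y$ only at the origin for $v$ near $w$. The proof rests on Baire's theorem, a geometric series and one convex combination, and makes no use of conjugate functions. Under the same conditions it also gives a linear rate of convergence.

## 1. Introduction

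Among the convergences for convex functions, epi-distance (or Attouch–Wets) convergence is well suited to spaces that need not be reflexive [2], [5]. Addition is not continuous for it, since two domains that meet in the limit may be disjoint along the way. A sum theorem therefore needs a constraint qualification, as it already does in finite dimensions [9].

Let $f_v\to f_w$ and $g_v\to g_w$ be epi-distance convergent families of proper closed convex functions. Beer and Lucchetti [6] obtained $f_v+g_v\to f_w+g_w$ when one limit domain meets the interior of the other. Azé and Penot [3] obtained it, with estimates, under a condition which in a Banach space amounts to $0\in\operatorname{int}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ (see [7, Proposition 4.10]). Further work on operations under this convergence may be found in [8] and [10]. Eberhard and Wenczel [7, Theorem 4.9] allowed the difference of the domains to have empty interior. They work in a Banach space and assume that: (1) $\operatorname{dom}f_w-\operatorname{dom}g_w$ generates, as a cone, a closed subspace $X_w$; (2) $X_w$ has a closed complement $Y$; and (3) $X_v\cap Y=\{0\}$ near $w$, where $X_v:=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$.

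Their proof, the only earlier one known to us, passes through the dual space. It first shows that $X_v\to X_w$, extends functionals from $X_v$ to the whole space, and bounds these extensions uniformly in $v$. Together with the Attouch–Brézis theorem [1] and weak* compactness, this gives convergence of the inf-convolutions of the conjugates. Beer's theorem on the continuity of conjugation [4] then returns to the sums.

We show that none of these steps is needed if one *works modulo $Y$*. Modulo $Y$, the difference of two bounded pieces of the domains contains a fixed ball. A point of $\operatorname{dom}f_v$ and a nearby point of $\operatorname{dom}g_v$ can therefore be moved slightly, each within its own domain, until their difference lies in $Y$. By (3) they then coincide. Both halves of the convergence follow from this one calculation.

The tools are classical. Lemma 4.1 follows the proof of the open mapping theorem, in the convex form due to Robinson [12] and Ursescu [14]. Correcting a nearly feasible point by a convex combination is Robinson's device for error bounds [11], and the case $Y=\{0\}$ of our argument is in the spirit of [3]. An inclusion very close to that of Lemma 4.1 occurs inside the proof of [7, Lemma 4.2], where it is drawn from the calculus of convergent sets, Rådström cancellation and ideal convexity. Our contribution is a direct derivation of this inclusion, and the observation that the theorem follows from it at once.

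## 2. Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $U:=B\times[-1,1]$ is the unit ball of the box norm on $X\times\mathbb R$. The parameter $v$ ranges over a topological space $W$, and $w\in W$ is fixed. "For $v$ near $w$" means for all $v$ in some neighbourhood of $w$, including $w$ itself.

We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$. For a convex set $C$, put $\operatorname{cone}C:=\bigcup_{\lambda>0}\lambda C$. The notation $0\in\operatorname{sqri}C$ (strong quasi relative interior) means that $\operatorname{cone}C$ is a closed subspace. For $f\in\Gamma(X)$ and $r>0$ let
$$[f]_r:=\{x\in X\mid \|x\|\le r,\ f(x)\le r\}.$$
These sets are closed, bounded and convex, and they increase with $r$ to $\operatorname{dom}f$.

Only two results are quoted:

- If a Banach space is a countable union of closed sets, then one of them has an interior point (Baire).
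- Every member of $\Gamma(X)$ has a continuous affine minorant, and so is bounded below on bounded sets.

## 3. The Convergence Used

**Definition 3.1.** Two extended-real-valued functions $\varphi,\psi$ on $X$ are *$(K,\eta)$-close* if
$$\operatorname{epi}\varphi\cap KU\subseteq\operatorname{epi}\psi+\eta U\quad\text{and}\quad\operatorname{epi}\psi\cap KU\subseteq\operatorname{epi}\varphi+\eta U.$$
A family $\{f_v\}_{v\in W}$ is *epi-distance convergent* to $f_w$, written $f_v\to f_w$, if for each $K,\eta>0$ the functions $f_v$ and $f_w$ are $(K,\eta)$-close for $v$ near $w$.

This is [7, Definition 3.7]. As $K$ and $\eta$ are arbitrary, it does not matter whether the balls are open or closed. We use closeness in the following pointwise form (compare the Kenmochi conditions [2], [13]). If $\varphi$ and $\psi$ are $(K,\eta)$-close, $\|x\|\le K$, $|s|\le K$ and $\varphi(x)\le s$, then
$$\text{there is }p\in X\text{ with }\|p-x\|\le\eta\text{ and }\psi(p)\le s+\eta.\tag{3.1}$$

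The next bound is standard.

**Lemma 3.2.** *Let $f_v\to f_w$ in $\Gamma(X)$ and let $K>0$. Then there is $m>0$ such that $f_v\ge-m$ on $KB$ for $v$ near $w$.*

**Proof.** Choose $m\ge K$ with $f_w>1-m$ on $(K+1)B$. For $v$ near $w$, the functions $f_v$ and $f_w$ are $(m,1)$-close. If $f_v(x)\le-m$ for such a $v$ and some $x\in KB$, then (3.1) with $s=-m$ gives $p\in(K+1)B$ with $f_w(p)\le1-m$, a contradiction. □

## 4. Epi-distance Convergence of Sums

Let $Y$ be a closed subspace of $X$. We consider the conditions

**(A)** $\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)+Y=X$;

**(B)** $(\operatorname{dom}f_v-\operatorname{dom}g_v)\cap Y\subseteq\{0\}$ for $v$ near $w$.

The first supplies a ball modulo $Y$. The second is used to identify two points.

**Lemma 4.1.** *Let $f_v\to f_w$ and $g_v\to g_w$ in $\Gamma(X)$, and let $Y$ be a closed subspace satisfying* (A). *Then there are $r,\delta>0$ such that, for $v$ near $w$,*
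$$\delta B\subseteq D_v(r):=[f_v]_r-[g_v]_r+Y.\tag{4.1}$$

**Proof.** The sets $D_w(n)$, $n\in\mathbb N$, are convex and increasing. By (A), for each $x\in X$ there is $\lambda>0$ with $x\in\lambda D_w(n)$ for all large $n$. In particular $0\in D_w(n)$ for large $n$, so by convexity each $x$ lies in $nD_w(n)$ for all large $n$. The same is true of $-x$. Hence $X=\bigcup_n nE_n$, where $E_n$ is the closure of $D_w(n)\cap(-D_w(n))$. By Baire's theorem some $E_n$ has an interior point. Being convex and symmetric, it contains $2\delta B$ for some $\delta>0$.

Put $r:=n+\delta$. For $v$ near $w$, the pairs $f_v,f_w$ and $g_v,g_w$ are $(n,\delta/3)$-close. Then (3.1) gives $[f_w]_n\subseteq[f_v]_r+\frac\delta3B$, and likewise for $g$. Therefore
$$2\delta B\subseteq\overline{D_w(n)}\subseteq D_w(n)+\tfrac\delta3B\subseteq D_v(r)+\delta B.\tag{4.2}$$

Fix such a $v$, and let $u_0\in\delta B$. By (4.2) we may write successively
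$$2u_{k-1}=a_k-b_k+y_k+u_k,\qquad a_k\in[f_v]_r,\quad b_k\in[g_v]_r,\quad y_k\in Y,\quad u_k\in\delta B,$$
so that
$$u_0=\sum_{k=1}^N2^{-k}(a_k-b_k+y_k)+2^{-N}u_N\qquad\text{for every }N.$$
The series $a:=\sum_{k\ge1}2^{-k}a_k$ and $b:=\sum_{k\ge1}2^{-k}b_k$ converge absolutely. Their sums lie in $[f_v]_r$ and $[g_v]_r$ respectively, since these sets are closed and convex. Finally, $u_0-a+b=\lim_N\sum_{k=1}^N2^{-k}y_k$ lies in the closed subspace $Y$. Thus $u_0\in D_v(r)$. □

We can now prove the sum theorem.

**Theorem 4.2.** *Let $X$ be a Banach space, and let $f_v\to f_w$ and $g_v\to g_w$ be epi-distance convergent families in $\Gamma(X)$. If some closed subspace $Y$ satisfies* (A) *and* (B), *then $f_v+g_v$ is epi-distance convergent to $f_w+g_w$ as $v\to w$.*

**Proof.** Let $K,\varepsilon>0$. Take $r,\delta$ from Lemma 4.1, and take $m$ from Lemma 3.2, large enough for both families. Choose $\lambda\in(0,1)$ with
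$$\lambda(K+2r+\delta)\le\varepsilon,\qquad\text{and put}\quad\eta:=\lambda\delta/2.$$
Let $V$ be a neighbourhood of $w$ such that, for every $v\in V$:

- the inclusions in (B) and (4.1) hold;
- $f_v\ge-m$ and $g_v\ge-m$ on $KB$;
- the pairs $f_v,f_w$ and $g_v,g_w$ are $(K+m,\eta)$-close.

Fix $v\in V$, and let $(i,j)$ be either $(v,w)$ or $(w,v)$. Note that $i,j\in V$. Given $(x,t)\in\operatorname{epi}(f_i+g_i)\cap KU$, we must find a point of $\operatorname{epi}(f_j+g_j)$ within $\varepsilon$ of it.

Since $f_i(x)+g_i(x)\le t\le K$ and both terms are at least $-m$, both lie in $[-m,K+m]$. So (3.1) gives $p,q\in x+\eta B$ with
$$f_j(p)\le f_i(x)+\eta,\qquad g_j(q)\le g_i(x)+\eta.$$
As $\|q-p\|\le\lambda\delta$, inclusion (4.1) provides $a\in[f_j]_r$, $b\in[g_j]_r$ and $y\in Y$ with
$$\tfrac{1-\lambda}{\lambda}\,(q-p)=a-b+y.$$
Equivalently,
$$\big((1-\lambda)p+\lambda a\big)-\big((1-\lambda)q+\lambda b\big)=-\lambda y\in Y.$$
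The first point on the left lies in $\operatorname{dom}f_j$ and the second in $\operatorname{dom}g_j$. By (B) they are one and the same point $z$. Using the first expression for $z$,
$$\|z-x\|\le(1-\lambda)\eta+\lambda(r+K)\le\varepsilon.$$
Using both expressions and convexity,
$$f_j(z)+g_j(z)\le(1-\lambda)(t+2\eta)+2\lambda r\le t+\lambda(K+\delta+2r)\le t+\varepsilon.$$
Thus $(z,t+\varepsilon)$ is the required point, and $f_v+g_v$ and $f_w+g_w$ are $(K,\varepsilon)$-close. □

**Corollary 4.3** (Eberhard and Wenczel [7, Theorem 4.9]). *Let $X$ be a Banach space and $W$ a topological space. Let $f_v\to f_w$ and $g_v\to g_w$ be epi-distance convergent families in $\Gamma(X)$, and put $X_v:=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$. Suppose that*

(i) *$0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w)$;*

(ii) *$X_w$ has a closed algebraic complement $Y_w$, and $X_v\cap Y_w=\{0\}$ for $v$ near $w$.*

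*Then $f_v+g_v$ is epi-distance convergent to $f_w+g_w$ as $v\to w$.*

**Proof.** Take $Y=Y_w$. By (i), $\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)=X_w$, so (A) holds. Since $\operatorname{dom}f_v-\operatorname{dom}g_v\subseteq X_v$, so does (B). □

**Remark 4.4.** Conditions (A) and (B) look weaker than (i) and (ii), but for convergent families they are equivalent to them. To see this, take $v$ for which (B) and (4.1) hold. Writing $0=a-b+y$ as in (4.1) forces $a=b$, so $f_v+g_v$ is proper. The convex cone $Z:=\operatorname{cone}(\operatorname{dom}f_v-\operatorname{dom}g_v)$ then satisfies $Z\cap Y=\{0\}$ and $Z+Y=X$. If $c\in Z$, write $-c=c'+y$ with $c'\in Z$ and $y\in Y$. Then $c+c'\in Z\cap Y$, so $-c=c'\in Z$. Hence $Z$ is a subspace complementary to $Y$. By (4.1) the projection onto $Z$ along $Y$ has norm at most $2r/\delta$, so $Z$ is closed and equals $X_v$.

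## 5. Estimates for Sums and in Fenchel Duality

We close with two by-products, neither of which was needed above. The first is a linear rate. Estimates for sums in the interior case go back to [3].

**Corollary 5.1.** *Assume the hypotheses of Theorem 4.2, let $K>0$, and let $r,\delta,m$ be as in its proof. Put $L:=2(K+2r+\delta)/\delta$. Then there is a neighbourhood $V_0$ of $w$ with the following property. If $v\in V_0$, $0<\eta<\delta/2$, and the pairs $f_v,f_w$ and $g_v,g_w$ are $(K+m,\eta)$-close, then $f_v+g_v$ and $f_w+g_w$ are $(K,L\eta)$-close.*

**Proof.** Choose $V_0$ so that the first two listed properties of $V$ hold on it. They do not involve $\eta$. The calculation in the proof of Theorem 4.2 then applies with $\lambda=2\eta/\delta$ and $\varepsilon=L\eta$. □

The second concerns the Fenchel dual of minimising $f_v+g_v$, which is to minimise $f_v^*(-x^*)+g_v^*(x^*)$ over $X^*$. Here $f^*(x^*):=\sup_x(\langle x^*,x\rangle-f(x))$. The saddle-point result [7, Corollary 5.8] needs a uniform bound on dual solutions that vanish on $Y$, and obtains it from [7, Lemma 4.8]. Lemma 4.1 gives such a bound explicitly, by the familiar estimate from [1].

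**Corollary 5.2.** *Assume the hypotheses of Lemma 4.1, and let $r,\delta$ be as given there. For $v$ near $w$, every $x^*\in X^*$ that vanishes on $Y$ satisfies*
$$\delta\|x^*\|\le f_v^*(-x^*)+g_v^*(x^*)+2r.$$

**Proof.** For $u\in\delta B$, write $-u=a-b+y$ as in (4.1). Then
$$\langle x^*,u\rangle=\langle-x^*,a\rangle+\langle x^*,b\rangle\le f_v^*(-x^*)+r+g_v^*(x^*)+r.$$
Take the supremum over $u$. □
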